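\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Two-Level Polarization on the Circle\\ by Reordering Ar{\i}kan's Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in which order the $N=2^n$ outputs of Ar{\i}kan's transform should be read when a memoryless source takes values on the circle. For every source with finite, nonzero differential entropy, one explicit order makes the negative conditional entropies polarize, up to a total error $o(N)$, to the two levels $0$ and $\frac{\log 2}{2}\sqrt{n\log n}$. The upper level is occupied by a $\Theta((\log N\log\log N)^{-1/2})$ fraction of the indices, whereas successive cancellation order leaves an $\Omega((\log N)^{-1/2})$ fraction informative. Under a mild smoothness condition, the same count holds for the indices above any fixed threshold. The upper level is the highest possible among orders that extend the coordinatewise order of the indices, and no order raises it by more than a factor $1.272$. On connected compact metrizable abelian groups, the same rate gives the least fraction of outputs whose removal leaves at most $\epsilon N$ nats, for small fixed $\epsilon>0$.
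\end{abstract}

\section{Introduction}
Suppose that Ar{\i}kan's transform is applied to $N=2^n$ independent and identically distributed (i.i.d.) symbols from an alphabet of prime size $q$, and that the outputs are revealed one at a time. In successive cancellation (SC) order, almost every output is nearly uniform or nearly determined given its predecessors~\cite{ari09,ari10,sta09}. Measured by divergence from the uniform law, it carries about $0$ or about $\log q$ nats. A source with divergence $I$ therefore has a fraction $I/\log q$ of informative outputs. Other orders have been studied, notably the Hamming weight order of Abbe and Ye~\cite{abbeye}. None can reduce this fraction, since no symbol holds more than $\log q$ nats.

Infinite alphabets have no such ceiling; see~\cite{hat12} for integer sources and~\cite{ari21,ma24} for continuous ones. For the circle $\TT=\mathbb R/\mathbb Z$ and other connected compact abelian groups, Sriramu, Gavalakis, Kontoyiannis and Wagner~\cite{sgkw} recently proved that the informative fraction in SC order is $O((\log N)^{-1/12})$. Their simulations suggest a rate near $1/\log N$, and they ask whether other transforms are faster.

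We keep the transform and ask whether SC order is the right way to read it. Once the ceiling is gone, the order may affect how much information an output can hold, and hence how many outputs are needed to hold all of it.

Our main result (Theorem~\ref{thm:main} in Section~\ref{s:main}) shows that it does. In an order that does not depend on the source, every source on $\TT$ with finite divergence $I>0$ polarizes as though the circle were an alphabet whose size has logarithm
\begin{equation}\label{eq:L}
 L_n=\frac{\log 2}{2}\sqrt{n\log n}.
\end{equation}
Logarithms are natural unless a base is shown. Up to a total error $o(N)$, each output carries $0$ or $L_n$ nats, and the informative fraction is asymptotic to
\begin{equation}
 \frac{I}{L_n}=\Theta\left(\frac{1}{\sqrt{\log N\,\log\log N}}\right).
\end{equation}
This improves on the bound of~\cite{sgkw} and on every bound that could hold in SC order (Remark~\ref{rem:sc}). To count indices above a fixed threshold, as in~\cite{sgkw}, we need a smoothness condition, which both examples there satisfy.

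We also prove a converse (Theorem~\ref{thm:conv}). No order improves the rate, and the level~\eqref{eq:L} is optimal among orders that extend the coordinatewise order on $\{0,1\}^n$. Theorem~\ref{thm:groups} extends the rate, in an averaged form, to the groups considered in~\cite{sgkw}.

The main new ingredient is geometric: the lattice of integer polynomials of degree at most $r$ on the Boolean cube has no sublattice denser than itself (Lemma~\ref{lem:stable}). The next section explains its role.

\section{Entropy and Lattice Inequalities}\label{s:ineq}
The proof in~\cite{sgkw} follows one step of the transform at a time, using an entropy-jump inequality from~\cite{gksw}. We do this only for the first few steps, but we need the sharp size of the jump,
\begin{equation}
 \beta=\tfrac12\log 2 .
\end{equation}
For independent bounded real variables with finite entropies, the entropy power inequality~\cite{stam} gives
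\begin{equation}\label{eq:epi}
 h(A+A')\ge \tfrac12\bigl(h(A)+h(A')\bigr)+\beta .
\end{equation}
For a density $f$ on $\TT$, let $D(f)=\int f\log f$, and let $f^*$ be the symmetric decreasing rearrangement of $f$ on $[-\frac12,\frac12]$. Baernstein's inequality~\cite{baer} implies
\begin{equation}\label{eq:rearr}
 D(f*g)\le D(f^**g^*),
\end{equation}
with convolution on $\TT$; see~\cite[(17)]{kesal}. Wang~\cite{wang}, on prime cyclic groups, and Kesal~\cite{kesal}, on the circle, obtain the sharp jump by combining rearrangement with~\eqref{eq:epi} and a bound on the entropy of the carry. Lemma~\ref{lem:jump} is a version of their argument with side information. It also uses the fact that a Markov kernel contracts relative entropy by at least its Dobrushin coefficient~\cite{dlm}. For convolution this reads
\begin{equation}\label{eq:dob}
 D(f*g)\le\Bigl(1-\inf_t\int\min\{f(y),f(y+t)\}\,dy\Bigr)D(g).
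\end{equation}

The remaining steps are treated all at once. As in the theory of the smoothing parameter~\cite{mr07}, integer linear forms in Gaussian variables are jointly close to uniform modulo one if the lattice they generate has few short vectors. Write $\det\cL$ for the covolume of a Euclidean lattice $\cL$ in its span, with $\det\{0\}=1$. The reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{rsd} states that, if $\cL$ has rank $d$ and all its sublattices have determinant at least $1$, then
\begin{equation}\label{eq:rm}
 \sum_{v\in\cL}e^{-\pi t^2\|v\|^2}\le\frac32
 \quad\text{for } t\ge10(\log_2 d+2).
\end{equation}
To verify its hypothesis we use the canonical sublattice of Stuhler and Grayson~\cite{stuhler,grayson}. A sublattice is \emph{primitive} if it contains every lattice point in its span. Any two primitive sublattices satisfy~\cite[Lemma~2.4]{rsd}
\begin{equation}\label{eq:submod}
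 \det(\cM\cap\cM')\det(\cM+\cM')\le\det\cM\,\det\cM' .
\end{equation}

\section{Main Results}\label{s:main}
Let $\cY$ be a connected compact metrizable abelian group. Entropies are taken with respect to Haar probability measure, and we write $D(V|Z)=-h(V|Z)\ge0$. This quantity obeys the chain rule, and further conditioning can only increase it. A \emph{source} is a pair $W=(X,Y)$, with $Y$ in $\cY$ and side information $X$ in a standard Borel space. Put $I(W)=D(Y|X)$. All three theorems assume that
\begin{equation}
 0<I(W)<\infty .
\end{equation}

Index $N=2^n$ i.i.d.\ copies of $W$ by $z\in\{0,1\}^n$. Up to a permutation of these copies, Ar{\i}kan's transform is
\begin{equation}
 U_i=\sum_z p_i(z)Y_z,\qquad p_i(z)=\prod_{k:\,i_k=1}z_k,
\end{equation}
for $i\in\{0,1\}^n$. The monomials $p_i$ form a basis of $\mathbb Z^N$, so this is an automorphism of $\cY^N$. Given a total order $\prec$ on the indices, let
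\begin{equation}
 D_i=-h\bigl(U_i\,\big|\,(U_j)_{j\prec i},X^N\bigr).
\end{equation}
In every order, $\sum_iD_i=NI(W)$. SC order is the lexicographic one. An order is \emph{monotone} if $i\preceq j$ whenever $i\le j$ coordinatewise. We write $|i|$ for Hamming weight.

\begin{definition}[Layered order]
Let $m=\lceil(\log n)^3\rceil$, with $n$ large enough that $m<n$. Split each index as $i=(b,c)$, where $b$ has $m$ bits. Sort the indices lexicographically by $b$, then by increasing $|c|$, and then lexicographically by $c$.
\end{definition}

Both SC order and the layered order are monotone.

For $\cY=\TT$, let $W^\sigma$ be the source obtained by adding independent $\mathcal N(0,\sigma^2)$ noise to $Y$ modulo one. By data processing and lower semicontinuity, $I(W^\sigma)\uparrow I(W)$ as $\sigma\downarrow0$. We call $W$ \emph{regular} if
\begin{equation}
 I(W)-I(W^\sigma)=O(\sigma^\gamma)\quad\text{for some }\gamma>0 .
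\end{equation}

\begin{theorem}\label{thm:main}
Let $\cY=\TT$ and use the layered order. There are index sets $\cS=\cS_n$ with $|\cS|/N\sim I(W)/L_n$ such that
\begin{equation}\label{eq:two}
 \sum_{i\notin\cS}D_i+\sum_{i\in\cS}|D_i-L_n|=o(N).
\end{equation}
If $W$ is regular, then also, for every fixed $\epsilon>0$,
\begin{equation}\label{eq:count}
 \frac{|\{i:D_i\ge\epsilon\}|}{N}\sim\frac{I(W)}{L_n}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $\cY=\TT$. The estimate
\begin{equation}\label{eq:ceiling}
 \sum_i(D_i-\kappa L_n)_+=o(N)
\end{equation}
holds uniformly over monotone orders when $\kappa=1$, and uniformly over all orders when $\kappa>\kappa_0=\log_2(1+\sqrt2)=1.2715\ldots$ is fixed. In either case, for $0<\epsilon<I(W)$,
\begin{equation}\label{eq:lower}
 \frac{|\{i:D_i\ge\epsilon\}|}{N}\ge\frac{I(W)-\epsilon-o(1)}{\kappa L_n}.
\end{equation}
\end{theorem}

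\begin{theorem}\label{thm:groups}
Let $\cY$ be any connected compact metrizable abelian group, and let $0<\epsilon<I(W)$. Let $K_n$ be the least size of a set $\cS$ with $D(U_{\cS^c}|X^N)\le\epsilon N$. Then, for some $c>0$ depending on $W$ and $\epsilon$,
\begin{equation}
 \frac{c-o(1)}{L_n}\le\frac{K_n}{N}\le\frac{I(W)+o(1)}{L_n}.
\end{equation}
\end{theorem}

\section{Proofs}
We first record the effect of adding noise to the source. For a binary string $i$ of any length, let $s(i)$ be its number of ones minus its number of zeros.

The Walsh functions $\chi_i(z)=\prod_{k:\,i_k=1}(2z_k-1)$ are orthogonal, and $p_i=2^{-|i|}\sum_{j\le i}\chi_j$. In a monotone order, the monomials preceding $p_i$ therefore span the same space as the Walsh functions preceding $\chi_i$. Hence
\begin{equation}\label{eq:gs}
 \operatorname{dist}\bigl(p_i,\operatorname{span}\{p_j:j\prec i\}\bigr)
 =2^{-|i|}\|\chi_i\|=e^{-\beta s(i)}.
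\end{equation}

\begin{lemma}\label{lem:noise}
Let $Y'_z=Y_z+\xi_z$, where the $\xi_z$ are independent of each other and of $(X^N,Y^N)$. Define $U_i'$ and $D_i'$ from the $Y_z'$. In any order, $D_i'\le D_i$ and
\begin{equation}\label{eq:loss}
 \sum_i(D_i-D_i')=\sum_z\bigl(I(W)-D(Y'_z|X_z)\bigr).
\end{equation}
If $\cY=\TT$ and $\xi_z=G_z \bmod 1$ with $G_z\sim\mathcal N(0,\sigma_z^2)$, then
\begin{equation}\label{eq:gauss}
 D_i'\le\log(1+1/d_i),
\end{equation}
where $d_i$ is the distance from the vector $(\sigma_zp_i(z))_z$ to the span of the corresponding vectors with $j\prec i$.
\end{lemma}
\begin{proof}
Conditioning on the noise turns $D_i'$ into $D_i$, so $D_i'\le D_i$. The chain rule gives~\eqref{eq:loss}. For~\eqref{eq:gauss}, condition instead on $X^N$, $Y^N$ and the real sums $\sum_zp_j(z)G_z$, $j\prec i$. These determine the earlier outputs and leave $U_i'$ with a wrapped Gaussian density $f$ of variance $d_i^2$. By Jensen's inequality and Parseval's identity,
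\begin{equation}\label{eq:parseval}
 e^{D(f)}\le\int f^2=\sum_{k\in\mathbb Z}e^{-4\pi^2d_i^2k^2}\le1+\frac1{d_i}.
\end{equation}
\end{proof}

For Theorems~\ref{thm:main} and~\ref{thm:conv} we set
\begin{equation}
 \lambda=(\log n)^{4/3},\quad\delta=e^{-\lambda},\quad\eta_n=I(W)-I(W^\delta).
\end{equation}
Thus $\lambda=o(\sqrt m)$ and $\eta_n\to0$. Let $B_1,B_2,\ldots$ be independent fair bits, and let $S_k=s(B^k)$ be the associated simple random walk.

\subsection{Proof of Theorem~\ref{thm:conv}}
Integrating Hoeffding's inequality gives, for $x>0$,
\begin{equation}\label{eq:hoef}
 E(S_n-x)_+\le\frac nx\,e^{-x^2/2n}.
\end{equation}
This tends to zero when $x\ge\sqrt{n\log n}-O(\lambda)$. Also, for large $n$,~\eqref{eq:gauss} implies
\begin{equation}\label{eq:excess}
 (D_i'-\kappa L_n)_+\le\bigl(\log(2/d_i)-\kappa L_n\bigr)_+ .
\end{equation}

For a monotone order, take $\sigma_z=\delta$. Then $\log(1/d_i)=\lambda+\beta s(i)$ by~\eqref{eq:gs}, and Lemma~\ref{lem:noise} yields
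\begin{multline}
 \frac1N\sum_i(D_i-L_n)_+\\
 \le\eta_n+E(\beta S_n+\lambda+\log2-L_n)_+=o(1).
\end{multline}

For an arbitrary order, put $w=\sqrt n\,(\log n)^{1/4}$ and take
\begin{equation}
 \sigma_z=\delta\,2^{-(s(z)+w)/4}.
\end{equation}
By Chebyshev's inequality, $\sigma_z\le\delta$ for all but $o(N)$ values of $z$, so the total loss~\eqref{eq:loss} is $o(N)$. The matrix with entries $\sigma_zp_i(z)$ is
\begin{equation}
 \delta\,2^{-w/4}\begin{bmatrix}2^{1/4}&2^{-1/4}\\0&2^{-1/4}\end{bmatrix}^{\otimes n}.
\end{equation}
The $2\times2$ factor has squared singular values $\sqrt2\pm1$. The full matrix thus has singular values $\delta2^{-w/4}e^{-\kappa_0\beta s(i)}$.

Whatever the order of the rows, Gram--Schmidt orthogonalization produces a triangular matrix with these singular values and with diagonal $(d_i)$. By Weyl's theorem~\cite{weyl}, the logarithms of the moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values. The right side of~\eqref{eq:excess} is convex in $\log d_i$, so
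\begin{equation}
 \frac1N\sum_i(D_i'-\kappa L_n)_+\le E\bigl(\kappa_0\beta S_n+O(w)-\kappa L_n\bigr)_+ .
\end{equation}
Since $w=o(L_n)$ and $\kappa>\kappa_0$, this vanishes by~\eqref{eq:hoef}, which proves~\eqref{eq:ceiling}. Finally,~\eqref{eq:lower} follows by summing
\begin{equation}
 D_i\le\epsilon+\kappa L_n\mathbb I\{D_i\ge\epsilon\}+(D_i-\kappa L_n)_+
\end{equation}
over $i$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
From two independent copies of a source $W$, one step of the transform produces
\begin{align}
 W_0&=\bigl((X_1,X_2),\,Y_1+Y_2\bigr),\\
 W_1&=\bigl((X_1,X_2,Y_1+Y_2),\,Y_2\bigr).
\end{align}
The entropy jump
\begin{equation}
 \Delta(W)=I(W)-I(W_0)=I(W_1)-I(W)
\end{equation}
lies in $[0,I(W)]$. Iterating defines $W_b$ for each string $b$, and $I(W_b)$ is the value of $D_b$ in SC order.

We run this recursion from $W'=W^\delta$. Put $I_k=I(W'_{B^k})$ and $\Delta_k=\Delta(W'_{B^k})$. Then
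\begin{equation}
 I_{k+1}-I_k=\Delta_k(S_{k+1}-S_k),
\end{equation}
so $(I_k)$ is a nonnegative martingale with $I_0\le I(W)$. Define
\begin{equation}
 \tau=\inf\{k:I_k\le\delta\},\qquad T=\tau\wedge m .
\end{equation}
Call $b\in\{0,1\}^m$ \emph{live} if $\tau>m$ when $B^m=b$. By optional stopping,
\begin{equation}\label{eq:dead}
 E[I_m\mathbb I\{\tau\le m\}]\le\delta .
\end{equation}

The proof consists of four bounds. The first two show that, on average over live blocks, the information $I_m$ accounts for the logarithmic resolution $\lambda+\beta S_m$ of the added noise. The last two give each live block a number of informative indices proportional to that resolution. Constants may depend on $I(W)$.

\paragraph{Upper bound on $E[T]$}
For $\theta>0$, the conditional mean of the next increment of $\log(\theta+I_k)$ is
\begin{equation}
 \frac12\log\Bigl(1-\frac{\Delta_k^2}{(\theta+I_k)^2}\Bigr)\le-\frac{\Delta_k^2}{2(\theta+I_k)^2}.
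\end{equation}
Since $\log(\theta+I_k)\ge\log\theta$, it follows that
\begin{equation}
 \sum_{k\ge0}E\Bigl[\frac{\Delta_k^2}{(\theta+I_k)^2}\Bigr]\le2\log\Bigl(1+\frac{I_0}{\theta}\Bigr).
\end{equation}
Lemma~\ref{lem:jump} below gives $\Delta_k\ge\min\{I_k,1\}/10$. Let $M\ge1$. Using $\theta=\delta$ on the range $\delta<I_k\le1$, and $\theta=M$ on the range $1<I_k\le M$, we obtain
\begin{align}
 \sum_{k\ge0}\Pr(\delta<I_k\le M)&\le800\bigl(\log(1+I_0/\delta)+MI_0\bigr)\nonumber\\
 &=O(\lambda+M).\label{eq:occ}
\end{align}
Also $\Pr(I_k>M)\le I_0/M$. Hence $E[T]\le O(\lambda+M)+mI_0/M$, and the choice $M=\sqrt m$ gives
\begin{equation}\label{eq:ET}
 E[T]=O(\sqrt m),\qquad\Pr(\tau>m)=O(1/\sqrt m).
\end{equation}

\paragraph{Upper bound on $E[(S_m)_+\mathbb I\{\tau>m\}]$}
Consider the martingale $Q_k=\beta S_k-I_k+I_0$. Its increments are $\pm(\beta-\Delta_k)$, so
\begin{equation}\label{eq:Q}
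 E[Q_T^2]=\beta E\sum_{k<T}(\beta-\Delta_k)+E\sum_{k<T}\Delta_k(\Delta_k-\beta).
\end{equation}
Let $h_2$ be the binary entropy function. By Lemma~\ref{lem:jump}, $\beta-\Delta_k\le h_2(\beta/2M)$ whenever $I_k>M$. With $M=m^{1/4}$,~\eqref{eq:occ} and~\eqref{eq:ET} show that the first term of~\eqref{eq:Q} is at most
\begin{equation}
 O(\lambda+M)+h_2(\beta/2M)E[T]=o(\sqrt m).
\end{equation}

For the second term,~\eqref{eq:gs} and~\eqref{eq:gauss} at block length $2^k$ give $e^{I_k}-1\le e^{\lambda+\beta S_k}$. Since $-x\log(1-e^{-x})\le x/(e^x-1)\le1$ for $x>0$, this implies
\begin{equation}
 I_k(I_k-\beta S_k)\le\lambda I_k+1 .
\end{equation}
Orthogonality of increments now gives
\begin{align}
 E\sum_{k<T}\Delta_k(\Delta_k-\beta)&=E[I_T(I_T-\beta S_T)]-I_0^2\nonumber\\
 &\le\lambda I_0+1 .
\end{align}
We conclude that
\begin{equation}\label{eq:Qsmall}
 E[Q_T^2]=o(\sqrt m).
\end{equation}
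On $\{\tau>m\}$ we have $\beta(S_m)_+\le I_m+|Q_T|$. The Cauchy--Schwarz inequality, with~\eqref{eq:ET} and~\eqref{eq:Qsmall}, therefore yields
\begin{equation}\label{eq:budget}
 \beta E[(S_m)_+\mathbb I\{\tau>m\}]\le I(W)+o(1).
\end{equation}

\paragraph{The set $\cS$ and an upper bound on its size}
Let $\nu=n-m$. For $0\le r\le\nu$ define
\begin{equation}\label{eq:R}
 R(r)=\frac{\beta}{2^{\nu}}\sum_{|c|>r}s(c)=\frac{\beta\nu}{2^{\nu}}\binom{\nu-1}{r},
\end{equation}
where $c$ ranges over $\{0,1\}^\nu$. For each live $b$ put
\begin{equation}
 \ell_b=\beta s(b)_++2\lambda,
\end{equation}
which lies in $[1,m]$ for large $n$. Let $r_b$ be the largest $r$ with $R(r)\ge\ell_b$, and set
\begin{equation}
 \cS=\{(b,c):b\text{ is live and }|c|>r_b\}.
\end{equation}

The function $R$ is nonincreasing for $r\ge\nu/2$. By Stirling's formula, uniformly for $|2r-\nu|\le2\sqrt{n\log n}$,
\begin{equation}
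 R(r)\sim\beta\sqrt{\frac{n}{2\pi}}\,e^{-(2r-\nu)^2/2n}.
\end{equation}
As $1\le\ell_b\le m=n^{o(1)}$, it follows that $r_b$ exists and that $2r_b-\nu\sim\sqrt{n\log n}$, uniformly in $b$. Then
\begin{equation}
 \frac{R(r_b)}{R(r_b+1)}=\frac{r_b+1}{\nu-1-r_b}\to1,
\end{equation}
so $R(r_b)\sim\ell_b$. By the first expression in~\eqref{eq:R},
\begin{equation}
 \frac{|\{c:|c|>r_b\}|}{2^\nu}\le\frac{R(r_b)}{\beta(2r_b-\nu)}\sim\frac{\ell_b}{L_n}.
\end{equation}
We average over $b$, using~\eqref{eq:budget} and $\lambda\Pr(\tau>m)=o(1)$, to get
\begin{equation}\label{eq:size}
 L_n|\cS|\le N\bigl(I(W)+o(1)\bigr).
\end{equation}

\paragraph{Upper bound on the information outside $\cS$}
Use Lemma~\ref{lem:noise} with $\sigma_z=\delta$. Split each input index as $z=(v,y)$, where $v$ has $m$ bits, and put
\begin{equation}
 V_{b,y}=\sum_vp_b(v)Y'_{(v,y)},\quad \Gamma_{b,y}=\sum_vp_b(v)G_{(v,y)}.
\end{equation}
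Then $U'_{(b,c)}=\sum_yp_c(y)V_{b,y}$. The outputs in block $b$ are thus the image of $(V_{b,y})_y$ under an automorphism. Different values of $y$ involve independent copies of the source, so $\sum_cD'_{(b,c)}=2^\nu I(W'_b)$. By~\eqref{eq:dead}, the blocks that are not live contribute at most $N\delta$ in total.

Now let $b$ be live. The indices with $|c|\le r_b$ come first in their block. The sum of their values $D'_{(b,c)}$ is therefore their joint divergence given $X^N$ and the earlier blocks.

Condition further on $Y^N$ and on all $\Gamma_{b',y}$ with $b'$ earlier than $b$. By~\eqref{eq:gs}, the $V_{b,y}$ become independent wrapped Gaussians with known means and standard deviation
\begin{equation}
 \sigma=e^{-\lambda-\beta s(b)}\ge e^{\lambda-\ell_b}.
\end{equation}
Let $\cP(\nu,r)\subset\mathbb Z^{2^\nu}$ be the lattice generated by the $p_c$ with $|c|\le r$. The joint density of the outputs in question has one Fourier coefficient for each $p\in\cP(\nu,r_b)$, of modulus $e^{-2\pi^2\sigma^2\|p\|^2}$. As in~\eqref{eq:parseval},
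\begin{equation}\label{eq:theta}
 \sum_{|c|\le r_b}D'_{(b,c)}\le\log\sum_{p\in\cP(\nu,r_b)}e^{-4\pi^2\sigma^2\|p\|^2}.
\end{equation}
Since $R(r_b)\ge\ell_b$, Lemma~\ref{lem:stable} below shows that all sublattices of $e^{-\ell_b}\cP(\nu,r_b)$ have determinant at least $1$. For large $n$ we have $\sigma e^{\ell_b}\ge e^\lambda\ge10(n+2)$, so~\eqref{eq:rm} bounds~\eqref{eq:theta} by $\log\frac32<1$. Summing over blocks and adding the loss~\eqref{eq:loss}, we find
\begin{equation}\label{eq:outside}
 \sum_{i\notin\cS}D_i\le N(\eta_n+\delta)+2^m=o(N).
\end{equation}

It remains to combine the bounds. We have
\begin{equation}
 \sum_{i\in\cS}|D_i-L_n|=2\sum_{i\in\cS}(D_i-L_n)_++L_n|\cS|-\sum_{i\in\cS}D_i .
\end{equation}
The first term is $o(N)$ by Theorem~\ref{thm:conv}, and the last sum is $NI(W)-o(N)$ by~\eqref{eq:outside}. With~\eqref{eq:size}, this proves~\eqref{eq:two}, which in turn gives $L_n|\cS|\sim NI(W)$.

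If $W$ is regular, the bound in~\eqref{eq:outside} is $o(N/n)$. Then only $o(N/L_n)$ indices outside $\cS$ have $D_i\ge\epsilon$. By~\eqref{eq:two}, only $o(N/L_n)$ indices inside $\cS$ have $D_i<\epsilon$. This proves~\eqref{eq:count}. \hfill$\Box$

\begin{remark}\label{rem:sc}{\em
SC order cannot attain this rate for any source on $\TT$ with $0<I(W)<\infty$. Given $0<\epsilon<I(W)$, fix $\delta\le1/e$ with $I(W^\delta)>\epsilon+\delta$. The first two bounds above used only $1\le\lambda=o(\sqrt m)$, so they apply with this $\delta$ and $m=n$. Since $E[S_T^2]=E[T]$, they give $E[I_T^2]=O(\sqrt n)$. By~\eqref{eq:dead},
\begin{equation}
 E[I_T\mathbb I\{\tau>n,\,I_n\ge\epsilon\}]\ge I(W^\delta)-\delta-\epsilon>0 .
\end{equation}
The Cauchy--Schwarz inequality and $D_i\ge D_i'$ show that, in SC order, an $\Omega(1/\sqrt n)$ fraction of the indices have $D_i\ge\epsilon$.
}\end{remark}

\subsection{Proof of Theorem~\ref{thm:groups}}
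The dual of $\cY$ is countable and torsion-free, so it is an increasing union of finitely generated free groups. These give quotient maps $\pi:\cY\to\TT^d$ whose $\sigma$-algebras increase and generate the Borel sets. Thus $D(\pi Y|X)$ can be made arbitrarily close to $I(W)$. Circle sources with zero information contribute nothing below and may be ignored.

For the upper bound, choose $\pi$ with $D(\pi Y|X)\ge I(W)-\epsilon/2$. Apply Lemma~\ref{lem:noise} with noise uniform on $\ker\pi$, in an order that lists $\cS^c$ first. For every $\cS$ this gives
\begin{equation}
 D(U_{\cS^c}|X^N)\le D(\pi U_{\cS^c}|X^N)+\epsilon N/2 .
\end{equation}
Let $W^{(j)}$ be the circle source given by coordinate $j$ of $\pi Y$, with $X$ and the earlier coordinates as side information. Then $\sum_jI(W^{(j)})\le I(W)$. Let $\cS^{(j)}$ and $D_i^{(j)}$ be as in Theorem~\ref{thm:main} for $W^{(j)}$, and put $\cS=\bigcup_j\cS^{(j)}$. By the chain rule and further conditioning,
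\begin{equation}
 D(\pi U_{\cS^c}|X^N)\le\sum_{j=1}^d\sum_{i\notin\cS^{(j)}}D_i^{(j)}=o(N).
\end{equation}
Hence $K_n\le|\cS|\le N(I(W)+o(1))/L_n$ for large $n$.

For the lower bound, let $\tilde Y$ be $\pi Y$ plus independent $\mathcal N(0,\sigma^2)$ noise in each coordinate. Fix $\pi$ and $\sigma>0$ so that $\tilde I=D(\tilde Y|X)>\epsilon$, and let $\tilde U$ be the transform of $\tilde Y^N$. If $D(U_{\cS^c}|X^N)\le\epsilon N$, then data processing and the chain rule give
\begin{equation}
 (\tilde I-\epsilon)N\le D(\tilde U_{\cS}|\tilde U_{\cS^c},X^N).
\end{equation}
Expand the right side over the $d$ coordinates, and in each term condition on all the other coordinates of $\tilde Y^N$. Each term is then at most $\sum_{i\in\cS}D_i$, in an order listing $\cS$ last, for a fixed circle source with information at most $\log(1+1/\sigma)$. Theorem~\ref{thm:conv} with $\kappa=2$ gives $(\tilde I-\epsilon)N\le2dL_n|\cS|+o(N)$. \hfill$\Box$

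\subsection{The Two Remaining Lemmas}
The \emph{slope} of a nonzero lattice $\cM$ is $(\log\det\cM)/\operatorname{rank}\cM$.

\begin{lemma}\label{lem:stable}
For $0\le r\le\nu$, no nonzero sublattice of $\cP(\nu,r)$ has smaller slope than $\cP(\nu,r)$ itself. In particular, all these slopes are at least $R(r)$.
\end{lemma}
\begin{proof}
For $F\subseteq\{0,1\}^\nu$, let $\cL(F)$ be the lattice of integer vectors in the span of $\{\chi_c:c\in F\}$. It has rank $|F|$. Put $\phi(F)=\log\det\cL(F)$. Since the monomials form a basis of $\mathbb Z^{2^\nu}$, we have $\cP(\nu,r)=\cL(\{|c|\le r\})$. By~\eqref{eq:gs},
\begin{equation}\label{eq:det}
 \log\det\cP(\nu,r)=-\beta\sum_{|c|\le r}s(c)=2^\nu R(r).
\end{equation}
The rank is at most $2^\nu$, so the second claim follows from the first.

Only finitely many sublattices have determinant below a given bound, so the least slope is attained. Sublattices attaining it are primitive, and by~\eqref{eq:submod} the sum of two of them attains it too. Hence one of them, $\cM$, contains all the others, and $\cM$ is preserved by every isometry of $\cP(\nu,r)$.

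The flips $z_k\mapsto1-z_k$ are such isometries, and the group they generate acts on the Walsh functions by distinct characters. So $\cM=\cL(F)$ for some $F\subseteq\{|c|\le r\}$. Permutations of the variables are also isometries, so $F$ is a union of weight classes. We show that $F$ is closed downward.

Let $F_a=\{c:(c,a)\in F\}$ for $a=0,1$. Split a vector $f$ into halves $f_0,f_1$ according to the last variable. The map $f\mapsto(f_0+f_1,f_1-f_0)$ multiplies lengths by $\sqrt2$ and takes $\cL(F)$ onto
\begin{equation}
 \{(g,g')\in\cL(F_0)\times\cL(F_1):g\equiv g'\bmod2\}.
\end{equation}
This lattice has index $J$ in the product, where $J$ is the size of the image of $\cL(F_0)+\cL(F_1)$ modulo $2$. Thus
\begin{equation}\label{eq:phi}
 \phi(F)=\phi(F_0)+\phi(F_1)+\log J-\beta|F| .
\end{equation}

Define $F'$ by $F_0'=F_0\cup F_1$ and $F_1'=F_0\cap F_1$. Then $|F'|=|F|$ and $F'\subseteq\{|c|\le r\}$. Formula~\eqref{eq:phi} holds for $F'$ with $J$ replaced by the size $J'$ of the image of $\cL(F_0')$ modulo $2$. The lattice $\cL(F_0)+\cL(F_1)$ has finite index in $\cL(F_0')$, and reduction modulo $2$ shows that this index is at least $J'/J$. Also $\cL(F_0)\cap\cL(F_1)=\cL(F_1')$. So~\eqref{eq:submod} gives
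\begin{equation}
 \phi(F_0)+\phi(F_1)\ge\phi(F_0')+\phi(F_1')+\log(J'/J).
\end{equation}
By~\eqref{eq:phi}, $\phi(F')\le\phi(F)$. Then $\cL(F')$ also has least slope, so it lies in $\cM$. This forces $F'=F$, that is, $F_1\subseteq F_0$.

It follows that $\cM=\cP(\nu,j)$ for some $j\le r$. By~\eqref{eq:det}, its slope is the average of $\beta(\nu-2|c|)$ over $|c|\le j$. This is strictly decreasing in $j$, so $j=r$.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $W$ be a source on $\TT$ with $0<I=I(W)<\infty$, and let $\Delta=\Delta(W)$. Then
\begin{equation}\label{eq:jump}
 \Delta+h_2\Bigl(\frac{\Delta}{2I}\Bigr)\ge\beta .
\end{equation}
Consequently $\Delta\ge\min\{I,1\}/10$, and $\beta-\Delta\le h_2(\beta/2M)$ whenever $I\ge M\ge1$.
\end{lemma}
\begin{proof}
For a density $f$ on $\TT$, define
\begin{equation}
 q(f)=\int_{|y|>1/4}f^*=\int_0^\infty\bigl(|\{f>u\}|-\tfrac12\bigr)_+du ,
\end{equation}
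which is at most $\frac12$. Let $f$ and $g$ be the conditional densities of $Y_1$ given $X_1$ and of $Y_2$ given $X_2$. They are i.i.d., with $E[D(f)]=I$ and $E[D(f*g)]=I-\Delta$. Put $\bar q=E[q(f)]$.

A set of measure $a$ meets each of its translates in measure at least $(2a-1)_+$. Applying this to the level sets of $f$ shows that the infimum in~\eqref{eq:dob} is at least $2q(f)$. Taking expectations in~\eqref{eq:dob} gives $I-\Delta\le(1-2\bar q)I$, so
\begin{equation}\label{eq:qbar}
 \bar q\le\frac{\Delta}{2I}\le\frac12 .
\end{equation}

Next, given $f$ and $g$, let $A,A'$ be independent real variables with densities $f^*,g^*$. If $|A+A'|>\frac12$, then they have the same sign and one of them exceeds $\frac14$ in modulus. By symmetry, this event has probability at most $(q(f)+q(g))/2$. Its indicator and the residue of $A+A'$ modulo one determine $A+A'$ almost surely. Reduction modulo one therefore loses at most the entropy of the indicator. With~\eqref{eq:epi} and~\eqref{eq:rearr}, we obtain
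\begin{equation}
 D(f*g)\le\frac{D(f)+D(g)}2-\beta+h_2\Bigl(\frac{q(f)+q(g)}2\Bigr).
\end{equation}
Taking expectations and using concavity gives $\Delta\ge\beta-h_2(\bar q)$. Together with~\eqref{eq:qbar}, this proves~\eqref{eq:jump}.

The first consequence holds because $\frac1{10}+h_2(\frac1{20})<0.3<\beta$. The second is trivial if $\Delta\ge\beta$, and otherwise follows from $\Delta/2I\le\beta/2M\le\frac12$.
\end{proof}

\section{Examples}
Suppose that the conditional densities of $Y$ have uniformly bounded variation. They are then uniformly bounded, and Gaussian smoothing moves them by $O(\sigma)$ in $L^1$. Since $u\log u$ is H\"older continuous of order $\frac12$ on bounded intervals, such a source is regular. This covers both examples of~\cite{sgkw}.

For additive noise with density $1+\alpha\cos(2\pi\theta)$, $0<|\alpha|\le1$,
\begin{equation}
 I(W)=1-\sqrt{1-\alpha^2}+\log\frac{1+\sqrt{1-\alpha^2}}2 .
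\end{equation}
At the value $\alpha=0.98$ simulated in~\cite{sgkw}, the informative fraction in the layered order is asymptotic to $C/\sqrt{n\log n}$, with $C\approx0.835$. By Theorem~\ref{thm:conv}, the decay like $1/\log N$ observed at small block lengths cannot persist in any order. When $Y$ is uniform on a half circle, $I(W)=\log2$ and the fraction is asymptotic to $2/\sqrt{n\log n}$.

On $\TT^d$, let $W$ consist of $d$ independent copies of a circle source. Every $D_i$ is multiplied by $d$, so the levels are $0$ and $dL_n$, and the upper level has frequency asymptotic to $I(W)/(dL_n)$. The constant in Theorem~\ref{thm:main} is thus particular to the circle.

Our results are asymptotic. We do not claim a gain at practical block lengths, nor a fast algorithm for the conditional densities in the layered order. We also do not know whether~\eqref{eq:count} holds without regularity, or whether a nonmonotone order can reach a level between $L_n$ and $\kappa_0L_n$.

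\section*{AI Statement}
This manuscript, including its proofs, was produced by Claude, an AI system made by Anthropic.

\end{document}
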